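# Beyond Batch Partitioning: The Optimal Price of Multi-Round Privacy in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A server that sees secure aggregates over changing sets of users can combine them across rounds. Multi-RoundSecAgg (So et al.) limits this leakage by selecting users in fixed batches of size $T$. With $N$ users and dropout probability $p$, it aggregates at most $N(1-p)^T$ models per round on average, and the server can eventually isolate a sum of $T$ models. We give a protocol that keeps the same privacy and fairness guarantees and also forces every reconstructible combination to involve at least $D$ users, for any $T<D\le N^{1-\varepsilon}$. The extra guarantee costs only $O(D\ln\ln N)$ participants per round. We prove a converse for all adaptive protocols that matches this cost, including its leading constant. For example, when $T=1$ and the cohort size may vary, the optimal average number of participants is
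$$(1-p)N-(1+o(1))\,\frac{\ln\ln N}{\ln\frac{D+1}{D-1}},$$
whereas batches of size $D$ give at most $N(1-p)^D$. We also show that batch partitioning is exactly optimal when $D=T$.

## 1 Introduction

In federated learning (FL), secure aggregation [2] reveals only the sum of the selected users' models. The selected set changes over time because users drop out. If the models change slowly, the server therefore learns every combination of models whose coefficient vector is spanned by the past participation vectors.

So, Ali, Güler, Jiao and Avestimehr [1] proposed two requirements on this span. The *strong* one asks that each nonzero coefficient be shared by at least $T$ users. The *weak* one asks that each nonzero vector have large support. Their main theorem shows that selecting whole batches of size $T$ gives strong privacy $T$ and zero fairness gap, and it computes the average number of participants.

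In that scheme both guarantees equal the batch size. Requiring one more user in every reconstructible combination therefore shrinks the usable population by a factor $1-p$. We show that this exponential loss is needed only for the strong guarantee, and we determine the price of the weak one.

**Contributions.** Our results are as follows.

1. We propose ZeroSumSelect, which has strong privacy $T$, zero fairness gap, and weak privacy $D$ as large as $N^{1-\varepsilon}$. It can select exactly $K$ users per round, as in [1], or a variable number.
2. We prove that its loss in participation is optimal up to a factor $1+o(1)$, uniformly in $D$.
3. We prove that the aggregation cardinality in [1] is exactly optimal when no additional weak guarantee is required.
4. We show that, up to a factor $e$, the loss $(1-p)^T$ is already forced by the estimation error that strong privacy guarantees.

## 2 Related Work

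The closest work is [1]. It also shows that strong privacy forces a batch structure, and it bounds the number of selectable sets. That count does not by itself determine the optimal aggregation cardinality. The authors point to Deng et al. [3] for a study of the weak notion. We have not had access to the text of [3] and make no detailed comparison with it. Our converse covers every protocol in the model.

Weak privacy appears in the statistical database literature as security against group compromise. There the usual goal is to maximize the number of answerable sum queries [4]. Describing the answerable queries by subset sums of vectors in general position comes from this line of work [5]. Our objective is different: a random set of available users should *contain* an admissible set of nearly the same size.

Mathematically, the closest result is due to Bandeira, Ferber and Kwan [6]. They consider a sum of $n$ nonzero reals with uniformly random signs. For the best coefficients, $(1+o(1))\log_3\log n$ sign changes are typically necessary and sufficient to reach a given value. This is the scalar counterpart of our problem. We borrow from them the use of layers at different scales, and the union bound over changes to the largest coefficients. Our result treats vectors of any dimension up to $n^{1-\varepsilon}$, allows only deletions, bounds the expected loss, and can prescribe the size of the resulting set. Other borrowed techniques are credited where they are used.

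## 3 System Model

### 3.1 Multi-round Secure Aggregation

We use the model of [1] with a common dropout probability. In each round $t$, each of $N$ users drops out with probability $p\in(0,1)$, independently across users and rounds. The server selects a set $\mathcal S^{(t)}$ of available users and learns the sum of their models. Its choice may depend on the history, the current availability and its own randomness.

In the *fixed-size* setting of [1], $|\mathcal S^{(t)}|\in\{0,K\}$. In the *variable-size* setting, any size is allowed. Let $V_J\subseteq\mathbb R^N$ be the span of the indicator vectors of $\mathcal S^{(0)},\dots,\mathcal S^{(J-1)}$.

**Key Metrics.** All three metrics are taken from [1].

1. **Multi-round Privacy Guarantee.** A protocol is *$(T,D)$-private* if, almost surely, every nonzero $v$ in every $V_J$ has two properties. Each nonzero value in $v$ occurs in at least $T$ coordinates (strong privacy $T$), and $\|v\|_0\ge D$ (weak privacy $D$). Strong privacy $T$ alone is the same as $(T,T)$-privacy.
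2. **Aggregation Fairness Gap.** With $F_i^{(J)}=\frac1J\sum_{t<J}\Pr[i\in\mathcal S^{(t)}]$, the gap is $F=\max_i\limsup_J F_i^{(J)}-\min_i\liminf_J F_i^{(J)}$.
3. **Average Aggregation Cardinality.** This is $C=\liminf_J\frac1J\sum_{t<J}\mathbb E|\mathcal S^{(t)}|$.

We write $C_K^*(T,D)$ and $C^*(T,D)$ for the suprema of $C$ over $(T,D)$-private protocols of fixed and variable size, respectively. As in [1], $T$ divides $N$ and $K$. Put
$$n=N/T,\qquad k=K/T,\qquad \theta=(1-p)^T,\qquad \Psi(x)=\Pr[\mathrm{Bin}(n,\theta)\ge x].$$
For $D>T$, put
$$d=\lceil D/T\rceil-1,\qquad \Delta=\frac{\ln\ln n}{\ln(1+2/d)}.$$
Note that $\frac d2\ln\ln n\le\Delta\le d\ln\ln n$.

### 3.2 Baseline Scheme

Multi-RoundSecAgg splits the users into $n$ batches of size $T$. It selects $k$ fully available batches whenever it can. By [1, Theorem 1], it is $(T,T)$-private with $F=0$ and
$$C=K\,\Psi(k).\tag{1}$$
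For $0<k<n$ its weak privacy is exactly $T$, because the indicators of the $k$-subsets of $[n]$ span $\mathbb R^n$.

## 4 Proposed Scheme: ZeroSumSelect

The scheme adds a small number of linear constraints on top of the batches. For vectors $h_i$ and a set $S$, write $h_S=\sum_{i\in S}h_i$.

**Component 1 (Labelled batches).** Before training, the users are assigned to $n$ batches of size $T$ by a uniformly random permutation. Batch $i$ has a fixed label $h_i\in\mathbb Z^m$, where $m\ge d$, and any $d$ labels are linearly independent. There are three kinds of batches.

- *Ordinary* batches are the vast majority and have small labels.
- *Steering* batches have large labels, arranged in layers of increasing population and decreasing scale. A few changes in each layer bring the label sum close to a target.
- *Finishing* batches have labels of intermediate size. Omitting $O(d)$ of them turns an approximate solution into an exact one.

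Appendix A specifies the labels.

**Component 2 (Zero-sum selection).** In each round, the server selects a set $S$ of fully available batches with $h_S=0$. In the variable-size setting it takes a largest such set. In the fixed-size setting it takes one with $|S|=k$, and skips the round if there is none. Ties are broken by a fixed rule on batch indices.

**Example 1** ($N=4$, $K=2$, $T=1$, $D=2$). Take the labels $1,1,-1,-1$. The server selects one user from $\{1,2\}$ and one from $\{3,4\}$. Every reconstructible vector satisfies $v_1+v_2=v_3+v_4$, so no single model is exposed. For $p=1/2$ this gives $C=9/8$, while batches of size two give $C=7/8$.

## 5 Theoretical Results

### 5.1 Guarantees and Optimality of ZeroSumSelect

**Theorem 1.** *Fix $p,\varepsilon,\delta\in(0,1)$ and an integer $T\ge1$. The following hold as $N\to\infty$, uniformly over $T<D\le N^{1-\varepsilon}$.*

*(a) In the variable-size setting,*
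$$C^*(T,D)=N(1-p)^T-(1+o(1))\,T\Delta .$$

*(b) In the fixed-size setting, uniformly over $DN^{\varepsilon}\le K\le N$,*
$$\Psi\big(k+(1+\delta)\Delta\big)-o(1)\ \le\ \frac{C_K^*(T,D)}{K}\ \le\ \Psi\big(k+(1-\delta)\Delta\big)+o(1).$$

*Both lower bounds are attained by ZeroSumSelect, which is $(T,D)$-private and has $F=0$.*

Achievability is proved in Appendix A and the converse in Appendix C.

**Remark 1** (Comparison with Multi-RoundSecAgg). Compared with (1), raising the weak guarantee from $T$ to $D$ only shifts the argument of $\Psi$ by about $\Delta$. Suppose that $K\le(1-c)N\theta$ for a constant $c>0$, or that $D\ln\ln N=o(\sqrt N)$. Then the cardinality is within $o(K)$ of (1). In contrast, Multi-RoundSecAgg needs batches of size $D$ to reach weak privacy $D$. Its cardinality is then at most $N(1-p)^D$, which tends to zero once $D/\ln N\to\infty$.

**Remark 2** (Size of the Loss). For $T=1$ and $D=2$, the loss in (a) is $(1+o(1))\log_3\ln N$, in agreement with [6]. For $D\to\infty$ it is $(\frac12+o(1))D\ln\ln N$. The leading term never depends on $p$.

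**Remark 3** (Scope). Privacy holds exactly and for any number of rounds, but the cardinality bounds are asymptotic. The labels come from the probabilistic method. Component 2 is a subset-sum problem, for which we claim no efficient algorithm. As in [1], $F$ averages over the protocol's randomness, which here includes the initial permutation. Conditional on that permutation, the participation rates need not be equal.

### 5.2 The Price of the Strong Guarantee

The next theorem shows that (1) cannot be increased at the same level of strong privacy.

**Theorem 2.** *For all $N,K,T,p$ as in Section 3, $C_K^*(T,T)=K\Psi(k)$ and $C^*(T,T)=N(1-p)^T$.*

The proof is in Appendix B.

Weak privacy does not stop one coefficient from dominating a combination [1, Remark 1]. Strong privacy does, since it implies
$$v_i^2\le \|v\|_2^2/T\qquad\text{for all } i,\ J \text{ and } v\in V_J.\tag{2}$$
For static models with independent standard Gaussian entries, (2) says that the server's mean squared error on every entry is at least $1-1/T$. This consequence alone forces the exponential loss.

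**Theorem 3.** *Every protocol that satisfies (2) almost surely has $C\le e\,N(1-p)^T$.*

The proof is in Appendix D.

## 6 Conclusion

The two multi-round privacy guarantees have very different costs. The strong guarantee $T$ multiplies the usable population by $(1-p)^T$. An additional weak guarantee $D$ subtracts only $(1+o(1))T\Delta$ participants, and no protocol subtracts fewer. Efficient selection, unequal dropout probabilities, and $D$ linear in $N$ are left open.

## Appendices

**Organization.** Appendix A constructs the labels. Appendix B reduces adaptive protocols to subspaces and proves Theorem 2. Appendix C proves the converse of Theorem 1, and Appendix D proves Theorem 3.

Throughout, $|z|$ is the Euclidean norm of a vector $z$, and $g$ is a standard Gaussian vector. Implicit constants depend only on $p,T,\varepsilon,\delta$. In Appendices A and C, $n$ is large. The hypotheses of Theorem 1 give $d\le n^{1-\varepsilon}$ and $k\ge dn^{\varepsilon}$.

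## A Guarantees of ZeroSumSelect: Achievability in Theorem 1

We may assume $\delta<1/10$.

### A.1 A covering lemma

The greedy step below is in the spirit of sparse regression codes [7].

**Lemma 1.** *There is $x_0=x_0(\theta,\delta)$ with the following property. Let $x\ge x_0$, and let $m,s$ be positive integers with $\delta m/2\le s\le m$. Then there is a random vector $f=\sigma g\in\mathbb R^m$, with $\sigma$ independent of $g$ and $\sigma^2\le 4x/m^2$, for which the following holds.*

*Take $\lceil me^{(1+\delta)x}\rceil$ independent copies of $f$, each available independently with probability $\theta$. With probability at least $1-\exp(-me^{\delta x/3})$, every $z$ with $|z|\le1$ is within $e^{-sx/m}$ of a sum of $s$ distinct available copies.*

*Proof.* Put $\eta=\delta/20$, $\lambda=e^{-(1+2\eta)x/m}$ and $\lambda_1=e^{-(1+\eta)x/m}$. Let $\sigma^2=e^{-2\tau}(1-\lambda^2)/m$, with $\tau$ uniform on $[0,3x]$. Since $1-\lambda^2\le2\ln(1/\lambda)$, we have $\sigma^2\le4x/m^2$.

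*One step.* We claim that whenever $e^{-2x}\le\rho\le1$ and $|z|\le\rho$,
$$\theta\,\Pr[\,|z-f|\le\lambda_1\rho\,]\ge e^{-(1+\delta/2)x}.\tag{3}$$
With probability $\eta/(3x)$ we have $\tau\in[\ln(1/\rho),\ln(1/\rho)+\eta]$. Condition on such a $\tau$ and rescale so that $\rho=1$. Then $f$ has law $\mu=\mathcal N(0,\sigma^2I)$, where now $m\sigma^2=\kappa(1-\lambda^2)$ with $\kappa\in[e^{-2\eta},1]$.

Let $\nu=\mathcal N((1-\lambda^2)z,\lambda^2\sigma^2I)$. Then
$$\mathrm{KL}(\nu\|\mu)=\frac m2(\lambda^2-1-\ln\lambda^2)+\frac{m(1-\lambda^2)|z|^2}{2\kappa}\le\frac{m\ln(1/\lambda)}{\kappa}\le e^{2\eta}(1+2\eta)x .$$
Under $\nu$, the vector $z-f$ is distributed as $\lambda^2z-\lambda\sigma g$. So $|z-f|^2$ has mean at most $\lambda^2$ and variance at most $6\lambda^4\sigma^2\le24\lambda^4x/m^2$. Also $\lambda_1^2-\lambda^2\ge2\eta x\lambda^2/m$. By Chebyshev's inequality, the event $E=\{|z-f|\le\lambda_1\}$ has $\nu(E)\ge1-6/(\eta^2x)\ge1-\eta$.

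The data-processing inequality gives $\mathrm{KL}(\nu\|\mu)\ge\nu(E)\ln(1/\mu(E))-\ln2$. Hence $\mu(E)\ge\frac14e^{-(1+6\eta)x}$. Since $\delta/2=10\eta$, (3) follows for large $x_0$.

*Iteration.* Fix $z$ with $|z|\le1$, start with $\rho=1$, and scan the copies in order. Accept a copy $f$ if it is available and $|z-f|\le\lambda_1\rho$. In that case replace $(z,\rho)$ by $(z-f,\lambda_1\rho)$.

Until $s$ copies have been accepted, (3) bounds each conditional acceptance probability from below. The corresponding binomial variable has mean at least $me^{\delta x/2}\ge2s$. By the Chernoff bound, we accept $s$ copies except with probability $\exp(-me^{\delta x/2}/8)$. The final error is at most $\lambda_1^s\le\frac12e^{-sx/m}$, because $\eta sx/m\ge\eta\delta x/2\ge\ln 2$.

Finally, take a union bound over a $\frac12e^{-sx/m}$-net of the unit ball with at most $(5e^x)^m$ points. For large $x_0$ this gives the stated probability. ∎

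### A.2 The labels

Set
$$m=d+\lfloor\delta d\rfloor,\qquad s=\max\{1,\lfloor\delta m\rfloor\},\qquad\gamma=\tfrac12+\delta,\qquad x_*=\tfrac\varepsilon4\ln n,$$
$$Q=n^{\lceil4/\delta\rceil},\qquad W_0=4nQ+1,\qquad W_1=n^5W_0,\qquad W=n^4W_1 .$$
Let $x_0$ be a sufficiently large constant. Starting from $u_1=\gamma x_0$, define
$$x_l=\min\{u_l/\gamma,\,x_*\},\qquad u_{l+1}=u_l+sx_l/m,\qquad\rho_l=e^{-u_l}.$$
Let $L$ be the first index with $\rho_{L+1}\le1/W$.

While $x_l<x_*$, each step multiplies $u_l$ by $1+s/(\gamma m)\in[1+\delta/2,\,3]$. Once $x_l=x_*$, each step adds at least $\delta x_*/2$, so only $O(1)$ further steps occur. Thus $x_{l+1}\le 3x_l$, and every unit interval contains $x_l$ for only $O(1)$ indices $l\le L$. Also $x_L=x_*$, since $u_L\ge\ln W-x_*$. Moreover,
$$sL\le\frac{s\ln\ln n}{\ln(1+s/(\gamma m))}+O(m)\le(1+6\delta)\Delta+O(d).\tag{4}$$

To verify the last inequality, we first show that
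$$\frac{s}{\ln(1+s/(\gamma m))}\le\frac{1+4\delta}{\ln(1+2/m)}.$$
For $s=1$, concavity gives $\ln(1+\frac1{\gamma m})\ge\frac1{2\gamma}\ln(1+\frac2m)$. Otherwise $s\le\delta m$, and the left side is at most $\gamma m+s\le(1+4\delta)m/2$. Concavity also gives $\ln(1+2/m)\ge\ln(1+2/d)/(1+\delta)$, and (4) follows.

Now draw the labels independently. Below, $\xi_i$ is uniform on $\{0,\dots,Q-1\}^m$.

- **Steering batches.** Layer $l\le L$ has $M_l=\lceil me^{(1+\delta)x_l}\rceil$ batches. Each has a vector $\varphi_i=\rho_lf_i$, with $f_i$ drawn as in Lemma 1 for $x=x_l$. Its label is $h_i=\lfloor W\varphi_i\rfloor+\xi_i$.
- **Finishing batches.** There are $\lceil mn^{\varepsilon/2}\rceil$ of these, with $h_i$ uniform on $\{0,\dots,W_1-1\}^m$.
- **Ordinary batches.** All other batches have $\varphi_i=0$ and $h_i=\xi_i$.

The steering and finishing batches together number $O(dn^{\varepsilon/2})$, which is less than $dn^\varepsilon$.

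Given the vectors $f_i$, each label is uniform on a grid with at least $Q$ points per side. It therefore lies in a given subspace of dimension at most $d-1$ with probability at most $Q^{-(m-d+1)}\le n^{-4d}$. By a union bound,
$$\Pr[\text{any } d \text{ labels are linearly independent}]\ge1-n^{-3}.\tag{5}$$

### A.3 Finding a zero-sum set

Let $U\subseteq[n]$ be the set of fully available batches. It contains each batch independently with probability $\theta$.

**Lemma 2.** *There are constants $b,y_0$ such that the following holds for all $y\in[y_0,\ln^2n]$ and all integers $k\in[dn^\varepsilon,n]$. With probability $1-O(e^{-y}+n^{-3})$ over $U$ and the labels, some $S\subseteq U$ satisfies $h_S=0$ and*
$$\min\{k,\ |U|-(1+6\delta)\Delta-dy^b\}\le|S|\le k .$$

*Proof.* **First part (good layers).** Call layer $l$ *good* if both of the following hold.

1. Every $z$ with $|z|\le\rho_l$ is within $\rho_{l+1}$ of a sum of the vectors $\varphi_i$ of $s$ distinct available batches of the layer.
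2. The sum of all available vectors $\varphi_i$ of the layer has norm at most $e^{-\delta x_l/8}$.

Lemma 1 controls the first property. For the second, condition on the availabilities and the scales $\sigma$. The sum is then $\mathcal N(0,vI)$. Since $\rho_l\le e^{-\gamma x_l}$,
$$mv\le\rho_l^2M_l\cdot4x_l/m\le8x_le^{-\delta x_l}\le e^{-\delta x_l/2}.$$
We use the bound $\Pr[\chi_m^2\ge am]\le e^{-am/8}$, valid for $a\ge3$, with $a=e^{\delta x_l/4}$. Altogether, layer $l$ fails to be good with probability at most $\exp(-e^{\delta x_l/5})$.

Take $y_0\ge e^{\delta x_0/5}$, and let $l_0$ be the first layer with $x_l\ge(5/\delta)\ln y$. Then $x_{l_0}\le(15/\delta)\ln y=O(\ln\ln n)$. Let $l_1$ be the first layer with $x_l\ge16x_{l_0}/\delta$. Both layers exist because $x_L=x_*$.

With probability $1-O(e^{-y}+n^{-3})$, all layers $l\ge l_0$ are good and at least $\theta mn^{\varepsilon/2}/2$ finishing batches are available. Fix $U$ and all randomness other than the finishing labels so that this holds.

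Let $A$ be a large integer constant. We will omit exactly $Am$ available finishing batches. Let $k_F$ be the number that remain.

**Second part (reaching every cell).** Tile $\mathbb Z^m$ by cells $c+\{-2nQ,\dots,2nQ\}^m$ of side $W_0$. Consider a cell that meets $[-nW_1,0]^m$. Its centre satisfies $|c/W|\le1/n$. We construct a set $S(c)$ of available steering and ordinary batches whose label sum lies in this cell.

Start with the set $S$ of all available batches in layers $l\ge l_1$. If $y_0$ is large, the residual $z=c/W-\varphi_S$ satisfies
$$|z|\le1/n+O(e^{-2x_{l_0}})\le e^{-x_{l_0}}\le\rho_{l_0}.$$
Process the layers $l=l_0,\dots,L$ in order.

- If $l<l_1$, add $s$ available batches of layer $l$ whose vectors sum to within $\rho_{l+1}$ of $z$.
- If $l\ge l_1$, remove $s$ available batches of layer $l$ whose vectors sum to within $\rho_{l+1}$ of $-z$.

After layer $l$ the residual has norm at most $\rho_{l+1}$. At the end, therefore, $|c-W\varphi_S|\le1$.

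Now add available ordinary batches until $|S|+k_F=k$ or none are left. This is possible because the steering and finishing batches number less than $k$. Call the result $S(c)$. Rounding and the vectors $\xi_i$ change each coordinate by at most $nQ$, so $h_{S(c)}$ lies in the cell of $c$. *Mark* this point. Every cell that meets $[-nW_1,0]^m$ now contains exactly one marked point.

Choose $b$ large. By (4), the number of available steering and finishing batches that are omitted is at most
$$\sum_{l<l_1}M_l+sL+Am\le O(my^{480/\delta^2})+(1+6\delta)\Delta\le(1+6\delta)\Delta+dy^b .$$
So the union of $S(c)$ with any $k_F$ available finishing batches has the required size.

**Third part (an exact hit).** We use the near pairwise independence of random subset sums, as in [8]. For each $k_F$-subset $I$ of the available finishing batches, let $E_I$ be the event that $-h_I$ is marked. If $A$ is large enough, the number of these subsets is at least
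$$\big(\theta n^{\varepsilon/2}/(2A)\big)^{Am}\ge n^3W_0^m .$$

Fix $i\in I$ and condition on all other labels. Then $-h_I$ is uniform on an integer cube of side $W_1$ inside $[-nW_1,0]^m$. This cube contains at least $(n^5-1)^m$ cells and meets at most $(n^5+1)^m$. Hence the conditional probability of $E_I$ lies in $(1\pm2n^{-4})W_0^{-m}$.

For $I'\ne I$, we can take $i\in I\setminus I'$, and the conditioning then determines $E_{I'}$. Thus $\Pr[E_I\cap E_{I'}]\le(1+2n^{-4})^2W_0^{-2m}$.

Let $X$ count the events $E_I$ that occur. By Chebyshev's inequality,
$$\Pr[X=0]\le\frac{\operatorname{Var}X}{(\mathbb EX)^2}\le\frac1{\mathbb EX}+O(n^{-4})=O(n^{-3}).$$
If $-h_I=h_{S(c)}$, then $S(c)\cup I$ is the required set. ∎

### A.4 Completing the proof

**Privacy.** Suppose that any $d$ labels are independent. Every $v\in V_J$ is constant on batches, which gives strong privacy $T$. Its batch values $v_i$ satisfy $\sum_iv_ih_i=0$. So a nonzero $v$ is supported on at least $d+1$ batches, and hence on at least $D$ users.

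**Fairness.** Because of the initial permutation, $\Pr[i\in\mathcal S^{(t)}]$ does not depend on the user $i$. It does not depend on $t$ either, so $F=0$.

**Cardinality, variable size.** Let $\ell=|U|-\max\{|S|:S\subseteq U,\ h_S=0\}$, so that $0\le\ell\le n$. Lemma 2 with $k=n$ gives
$$\Pr[\ell>(1+6\delta)\Delta+dy^b]=O(e^{-y}+n^{-3})\qquad(y_0\le y\le\ln^2n).$$
Integrating this tail yields $\mathbb E\ell\le(1+6\delta)\Delta+O(d)$. Note that $d=o(\Delta)$. By (5), we can fix labels, any $d$ of them independent, for which $\mathbb E_U\ell\le(1+7\delta)\Delta$. Then $C\ge N\theta-(1+7\delta)T\Delta$.

**Cardinality, fixed size.** Take $y=(\ln\ln n)^{1/(2b)}$, so that $dy^b=o(\Delta)$. By Lemma 2, an available zero-sum set of size $k$ exists with probability at least $\Psi(k+(1+7\delta)\Delta)-o(1)$. By (5), this remains true for some fixed labels, any $d$ of them independent. That probability equals $C/K$.

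Since $\delta$ is arbitrary, both lower bounds follow. ∎

## B Optimality of Batch Partitioning: Proof of Theorem 2

For a subspace $V\subseteq\mathbb R^N$, let $\Phi(V)$ be the expected size of a largest available set that has an allowed size and whose indicator lies in $V$.

**Lemma 3.** *If almost surely every $V_J$ belongs to a family $\mathcal V$ of subspaces, then $C\le\sup_{V\in\mathcal V}\Phi(V)$.*

*Proof.* The availabilities in round $t$ are independent of $V_t$. The indicator of $\mathcal S^{(t)}$ lies in $V_t$ unless the dimension grows in that round, which happens at most $N$ times. Hence $\sum_{t<J}\mathbb E|\mathcal S^{(t)}|\le J\sup_{\mathcal V}\Phi+N^2$. ∎

Suppose that $V$ has strong privacy $T$. Call a user *idle* if its coordinate vanishes on $V$. Divide the other users into *classes*, where $i$ and $j$ share a class if $v_i=v_j$ for all $v\in V$. A generic $v\in V$ takes distinct nonzero values on distinct classes, so each class has at least $T$ users. This observation is from [1, Appendix C].

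Every set whose indicator lies in $V$ is a union of classes. Let $Z$ be the number of users in fully available classes. No selection from $V$ has more than $Z$ users, and $\mathbb EZ\le N\theta$.

**Lemma 4.** *For every integer $k\ge1$, $\Pr[Z\ge kT]\le\Psi(k)$.*

*Proof.* We use exponential clocks, as in network reliability [9]. Give the users independent lifetimes of law $\mathrm{Exp}(1)$. The available users are those alive at time $\ln\frac1{1-p}$. A class dies when its first member dies.

Given the order in which the classes die, the waiting times between deaths are independent exponentials. Each has rate equal to the total size of the living classes. List the values of this total that are at least $kT$ in increasing order, as $z_0<z_1<\cdots$. Then $(k+j)T\le z_j\le nT$.

The time until the total falls below $kT$ is therefore stochastically at most $\sum_{j=k}^nE_j/(jT)$, where the $E_j$ are independent $\mathrm{Exp}(1)$ variables. For $n$ classes of size $T$ it has exactly this law, and in that case $\Pr[Z\ge kT]=\Psi(k)$. ∎

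Lemmas 3 and 4 give $C_K^*(T,T)\le K\Psi(k)$, which (1) attains. Lemma 3 also gives $C^*(T,T)\le N\theta$, which is attained by selecting every fully available batch. ∎

## C Necessity of the Loss: Converse in Theorem 1

### C.1 A resilience bound in dimension $d$

**Lemma 5.** *Let $d\le n^{1-\varepsilon}$, and let $h_1,\dots,h_n\in\mathbb R^d$ be such that any $d$ of them are independent. Let $O\subset\mathbb R^d$ be a finite set with $\ln|O|\le2d(\ln\ln n)^2$. Let $U$ contain each index independently with probability $\theta$. With probability $1-o(1)$, uniformly in these data, no $R\subseteq[n]$ with $|R|\le(1-\delta)\Delta$ satisfies $h_U-h_R\in O$.*

*Proof.* Put $r=\lfloor(1-\delta)\Delta\rfloor\le d\ln\ln n$.

**First part (ordering the vectors).** For a set $A$, let $G(A)=\sum_{i\in A}h_ih_i^\top$. Choose disjoint blocks $A_1,\dots,A_{q_{\max}}$ of size $2d$, where $q_{\max}=\lfloor n/(2d)\rfloor$. Each block maximizes $\det G$ among the indices not yet used. Write $G_j=G(A_j)$. Let $j(i)$ be the block of index $i$, with $j(i)=q_{\max}+1$ for leftover indices.

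Suppose that $j(i)>j$, and put $A'=A_j\cup\{i\}$. By the Cauchy–Binet formula and maximality,
$$(d+1)\det G(A')=\sum_{a\in A'}\det G(A'\setminus\{a\})\le(2d+1)\det G_j .$$
Since $\det G(A')=(1+h_i^\top G_j^{-1}h_i)\det G_j$, we obtain
$$h_i^\top G_j^{-1}h_i\le1\qquad\text{whenever } j(i)>j.\tag{6}$$

**Second part (late blocks cannot cancel early ones).** For $1\le q\le q_{\max}$, let $Y_q$ be the set of sums of at most $r$ vectors $h_i$ with $j(i)>q$. We claim that for every $z$,
$$\Pr[h_U\in z+Y_q]\le(\ln n/\sqrt q)^d.\tag{7}$$

Apply a linear map so that $G_q=I$. By (6), $|h_i|\le1$ when $j(i)>q$, and $\operatorname{tr}G_j^{-1}=\operatorname{tr}(G_j^{-1}G_q)\le2d$ for $j\le q$.

Fix $j\le q$. For an orthogonal projection $\Pi$ of rank $a$, the Cauchy–Schwarz inequality gives $\operatorname{tr}(\Pi G_j)\ge a^2/\operatorname{tr}G_j^{-1}\ge a^2/(2d)$. So some vector of block $j$ has $|\Pi h_i|\ge a/(2d)$. We can therefore choose vectors $b_1,\dots,b_d$ from the block, one at a time, such that
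$$\sigma_a:=\operatorname{dist}\big(b_a,\operatorname{span}(b_1,\dots,b_{a-1})\big)\ge\frac{d-a+1}{2d}.$$

We now use Halász's Fourier method [10]. Let $\chi(w)=1-\theta+\theta e^{\mathrm iw}$. Since $|\chi(w)|^2=1-4\theta(1-\theta)\sin^2(w/2)$, we have $\int_0^{2\pi}|\chi|^q=O(q^{-1/2})$. A real Gaussian with standard deviation $\sigma$, reduced modulo $2\pi$, has density at most $1+1/\sigma$. Given the earlier inner products, $\langle g,b_a\rangle$ is Gaussian with standard deviation $\sigma_a$. So, for a constant $c_1$,
$$\mathbb E\prod_{a=1}^d|\chi(\langle g,b_a\rangle)|^q\le\Big(\frac{c_1}{\sqrt q}\Big)^d\prod_{a=1}^d\frac{3d}{a}\le\Big(\frac{3ec_1}{\sqrt q}\Big)^d .$$

Take $g$ independent of $U$. By Fourier inversion, the density of $h_U+g$ is at most $\mathbb E\prod_i|\chi(\langle g,h_i\rangle)|$. Keep only the chosen vectors from the first $q$ blocks, and apply Hölder's inequality across these blocks. The density is then at most $(3ec_1/\sqrt q)^d$.

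Let $B$ be the unit ball and let $Y=\operatorname{conv}(Y_q)+2\sqrt d\,B$. Urysohn's inequality [11] states that a convex body $Y$ satisfies
$$\operatorname{vol}Y\le\operatorname{vol}B\cdot\Big(\frac{\mathbb E\sup_{y\in Y}\langle g,y\rangle}{\mathbb E|g|}\Big)^d .$$
Here the numerator is at most $r\sqrt{2\ln(2n)}+2d$. Also $\operatorname{vol}B\le(2\pi e/d)^{d/2}$ and $\mathbb E|g|\ge\sqrt{d/2}$. Hence $\operatorname{vol}Y\le(c_2\sqrt{\ln n}\,\ln\ln n)^d$ for a constant $c_2$.

Since $\Pr[|g|\le2\sqrt d]\ge3/4$, we have $\Pr[h_U\in z+Y_q]\le\frac43\Pr[h_U+g\in z+Y]$. Multiplying the density bound by the volume bound proves (7).

**Third part (union bound).** Put $\Lambda=(\ln\ln n)^3$. For $R_0\subseteq[n]$, define
$$\alpha(R_0)=2\Lambda+\frac2d\sum_{i\in R_0}\ln j(i),\qquad q(R_0)=\lfloor e^{\alpha(R_0)}\rfloor .$$
Suppose that $|R|\le r$ and $h_U-h_R\in O$. Start with $R_0=\emptyset$. While some $i\in R\setminus R_0$ has $j(i)\le q(R_0)$, move it into $R_0$. Each move multiplies $\alpha$ by at most $1+2/d$. At the end, therefore,
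$$\alpha(R_0)\le2\Lambda(1+2/d)^r\le2\Lambda(\ln n)^{1-\delta}=o(\ln n).$$
It follows that $q(R_0)\le q_{\max}$ and $h_U\in O+h_{R_0}+Y_{q(R_0)}$. By (7), the probability that such an $R_0$ exists is at most
$$|O|\,(2\ln n)^de^{-d\Lambda}\sum_{|R_0|\le r}\ \prod_{i\in R_0}\frac1{j(i)} .$$
Since $\sum_i1/j(i)\le4d\ln n$, the last sum is at most
$$(\ln n)^r\prod_{i=1}^n\Big(1+\frac1{j(i)\ln n}\Big)\le(\ln n)^re^{4d}.$$
The total is at most $\exp\big(-d\Lambda+O(d(\ln\ln n)^2)\big)=o(1)$. ∎

### C.2 Completing the proof

By Lemma 3, it suffices to bound $\Phi(V)$ for a $(T,D)$-private subspace $V$. We use the classes and the variable $Z$ from Appendix B. Call a class *regular* if it has exactly $T$ users. Let $n_1$ be the number of regular classes, and put $N'=N-Tn_1$.

**Case 1: $N'>d(\ln\ln n)^2$.** Write $Z=TB_1+Z'$, where $B_1\sim\mathrm{Bin}(n_1,\theta)$ counts the available regular classes. Let $B_2\sim\mathrm{Bin}(N'/T,\theta)$ be independent of both.

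Every other class is available with probability at most $(1-p)\theta$. So $TB_2-Z'$ has mean at least $p\theta N'$. Its variance is $O(N')$, because $\sup_aa(1-p)^a<\infty$. Here $N'\to\infty$ and $\Delta=o(N')$. By Chebyshev's inequality, $Z'\le TB_2-T\Delta$ with probability $1-o(1)$. Therefore
$$\Pr[Z\ge K]\le\Psi(k+\Delta)+o(1),\qquad\mathbb EZ\le N\theta-p\theta N'\le N\theta-T\Delta .$$
These imply both upper bounds.

**Case 2: $N'\le d(\ln\ln n)^2$.** Now $n_1\ge n/2$. View $V$ as a subspace of the space with one coordinate per class. Let $h_a$ be the image of the $a$-th unit vector in the quotient by $V$.

Any $d$ regular classes contain $dT<D$ users, so their vectors $h_a$ are independent. A generic linear map to $\mathbb R^d$ preserves this, so we may assume $h_a\in\mathbb R^d$. Every set $S$ of classes whose indicator lies in $V$ has $h_S=0$.

Let $O$ consist of the negatives of the subset sums over the non-regular classes, so that $|O|\le2^{N'}$. Apply Lemma 5 to the $n_1$ regular classes, with $\varepsilon/2$ and $\delta/2$ in place of $\varepsilon$ and $\delta$. With probability $1-o(1)$, every selection from $V$ omits at least $\lceil(1-\delta)\Delta\rceil$ available regular classes.

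In the variable-size setting, this gives
$$\Phi(V)\le\mathbb EZ-(1-\delta-o(1))T\Delta\le N\theta-(1-\delta-o(1))T\Delta .$$
In the fixed-size setting, outside an event of probability $o(1)$, selecting $K$ users requires $Z\ge T(k+\lceil(1-\delta)\Delta\rceil)$. Lemma 4 then gives
$$\Phi(V)/K\le\Psi(k+(1-\delta)\Delta)+o(1).$$
Since $\delta$ is arbitrary, Theorem 1 follows. ∎

## D The Price of Estimation Error: Proof of Theorem 3

By Lemma 3, it suffices to consider a fixed subspace $V$ that satisfies (2). Use the lifetimes from Lemma 4. Let $V(\tau)$ consist of the vectors of $V$ supported on the users alive at time $\tau$. Let $w(\tau)$ be the number of coordinates that do not vanish on $V(\tau)$.

By (2), every diagonal entry of the orthogonal projection onto $V(\tau)$ is at most $1/T$. Taking the trace gives $\dim V(\tau)\le w(\tau)/T$.

The dimension drops by one exactly when one of these $w(\tau)$ users dies. So $\psi(\tau)=\mathbb E\dim V(\tau)$ satisfies $\psi'(\tau)=-\mathbb Ew(\tau)\le-T\psi(\tau)$. Hence $\psi(\tau)\le(N/T)e^{-T\tau}$.

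Since $w$ is nonincreasing, for $\tau\ge1/T$ we have
$$\mathbb Ew(\tau)\le T\int_{\tau-1/T}^{\tau}\mathbb Ew(u)\,du\le T\,\psi(\tau-1/T)\le eNe^{-T\tau}.$$
For $\tau<1/T$, the bound $\mathbb Ew(\tau)\le eNe^{-T\tau}$ follows from $w\le N$.

At $\tau=\ln\frac1{1-p}$, every available set whose indicator lies in $V$ has at most $w(\tau)$ users. Therefore $\Phi(V)\le eN(1-p)^T$. ∎
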